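# When do delay and transaction costs add up? Sharp regret constants

Claude

*Autonomous unpublished manuscript*

**Abstract:**

A decision maker learns each state $d$ periods late and pays $c$ per unit of change in his mixed action. For matching pennies, with $c,d$ fixed and a known horizon $n$, we prove that the minimax regret is asymptotic to $\sqrt{2vn/\pi}$, where $v=v(c,d)$ is a limit of linear programs. It is known that $v=d+1$ without costs and $v=1+2c$ without delay. We show that the two effects add exactly, $v=d+1+2c$, when $c\le 10^{-7}(d+1)^{-3}$, and that $v$ is strictly larger whenever $d\ge1$ and $c>1/4$. For $d=1$ the threshold is exactly $1/4$. For $c\geq 1.65d$ we obtain $v$ in closed form, and as $c\to\infty$ each period of delay counts twice. For $c\ge 2.61d$ the same $v$ gives the sharp constant as the number of actions tends to infinity. For intermediate costs we have no closed form.

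*Journal of Economic Literature* classification numbers: C61, C72, D23, D81, D83

Keywords: regret, delayed information, transaction cost, lower bound.

## 1 Introduction

### 1.1 Two obstacles to regret minimization

A trader who wants to do as well as the best fixed portfolio faces two obstacles: news reaches him late, and acting on it is costly. Lagziel and Lehrer [11] showed that one device handles both. The decision maker (DM) updates his action only at selected stages. This makes him regret-free under a sublinear delay, and also under a proportional transaction cost. Their bound on the average regret under bounded delay has order $n^{-1/2}$.

This order cannot be improved, even when neither obstacle is present [4]. In particular, the rate $o(n^{-1/2})$ stated in Lemma 6 of [11] cannot be a worst-case guarantee. What can be improved is the coefficient of $n^{-1/2}$, and this is where the two obstacles show their effect.

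We ask for the best coefficient when both are present. The known answers for each obstacle do not combine. The optimal response to a delay $d$ is to run $d+1$ independent learners in rotation [14]. These learners may disagree, and moving between their recommendations at every stage can cost a constant per stage.

### 1.2 Main results

We first consider matching pennies, the decision problem of Example 1 in [11]. For every fixed delay $d$ and cost $c$, the minimax regret over a known horizon $n$ is asymptotic to $\sqrt{2vn/\pi}$, where
$$d+1+2c\le v\le 2d+1+2c .$$
The number $v$ is the largest variance per stage that nature can generate without offering the DM a profitable trade.

When $d\ge1$, the behavior of $v$ changes with the cost.

* For a sufficiently small positive cost, $v$ equals the lower bound. The two obstacles add up exactly.
* For $c>1/4$ they do not. With one period of delay, $1/4$ is the exact threshold.
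* For $c\ge1.65d$, we have $v=(1+\rho)/(1-\rho)$, where $\rho^{d+1}=c(1-\rho)$. The gap between $v$ and the upper bound vanishes as $c\to\infty$.

Thus a period of delay adds one unit to $v$ when trading is cheap, and almost two units when it is expensive. For $c\geq2.61d$ we also show that $\sqrt{2vn\ln K}$ is the minimax regret with $K$ actions, to leading order as $n\to\infty$ and then $K\to\infty$.

Between the two regimes we determine $v$ only as a limit of linear programs. For $d\ge2$ we do not locate the exact point at which additivity ends.

### 1.3 Regret, delay and hedging

Without frictions, the sharp constants are due to Cover [4] for two actions and to Cesa-Bianchi et al. [2] for many actions. Weinberger and Ordentlich [14] obtained the factor $d+1$ for delay alone. For switching costs alone, the order of the regret is known from Geulen, Vöcking and Winkler [6] and Altschuler and Talwar [1].

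The two-action problem is a form of option hedging. In that setting the factor $1+2c$ goes back to Kusuoka [10], and Dolinsky and Zouari [5] derived the factor $d+1$. Zhang, Cutkosky and Paschalidis [15] found the factor $1+2c$ in a continuous-time analysis of online learning. The preprint [3] studies continuum limits of the experts problem with switching costs. We claim no novelty for $c=0$ or $d=0$.

Delay and movement costs appear together in Pan et al. [12], who study competitive ratios, and in Qiu et al. [13], who bound the order of dynamic regret. We know of no earlier sharp constant for the finite-action problem with both $c$ and $d$ positive.

Two of our tools are borrowed. The constraint on nature in Definition 1 is a delayed version of the no-arbitrage condition of Jouini and Kallal [8]. The passage from a quadratic payoff to regret uses the heat potential, as in [9].

### 1.4 Structure of the paper

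Section 2 contains the model and the theorems. Section 3 reduces the problem to a quadratic game, which we solve for large costs in Section 4 and for small costs in Section 5. Section 6 treats many actions. One proof is deferred to the Appendix.

## 2 Regret with delay and transaction costs

### 2.1 The model

Fix a decision problem $(I,J,U)$, an integer $d\ge0$ and a real number $c\ge0$. Throughout, $h=d+1$.

At stage $t$ the DM chooses $p_t\in\Delta(I)$ and nature chooses $q_t\in\Delta(J)$. As in Section 6 of [11], the DM receives
$$U(p_t,q_t)-c\|p_t-p_{t-1}\|_1 ,$$
where $p_0$ is uniform. He learns $q_t$ at the end of stage $t+d$, so a strategy specifies $p_t$ as a function of $q_1,\dots,q_{t-h}$.

His *regret* after $n$ stages is $\max_i\sum_{t\le n}U(i,q_t)$ minus his total payoff. The *minimax regret* is the infimum over strategies, which may depend on $n$, of the largest regret over sequences of states. By convexity, randomizing over strategies does not help.

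In matching pennies a mixed action is a number $a_t\in[-1,1]$, a mixed state is a number $y_t\in[-1,1]$, and $U=a_ty_t$. Write $S_t=y_1+\dots+y_t$, with $S_t=0$ for $t\le 0$. The regret is
$$|S_n|-\sum_{t=1}^n a_ty_t+c\sum_{t=1}^n|a_t-a_{t-1}|,\qquad a_0=0 .$$
Denote the minimax regret by $R_n$. With two actions, replacing $\|\cdot\|_1$ by another norm only rescales $c$.

We also consider the problem with $K\ge2$ actions, $J=\{-1,1\}^K$ and $U(i,j)=j_i$. Here $y_t\in[-1,1]^K$ is the vector of payoffs, and the minimax regret is denoted by $R_n^K$. An upper bound on $R^K_n$ applies to every problem with $K$ actions and $|U|\le1$.

### 2.2 Admissible laws

Let $\mathcal F_t$ be the $\sigma$-field generated by $y_1,\dots,y_t$, trivial for $t\le0$.

**Definition 1.** *A law on $\{-1,1\}^N$ is* admissible *if, almost surely,*
$$\big|\mathbf E[S_N-S_{t-1}\mid\mathcal F_{t-h}]\big|\le c\qquad(1\le t\le N).$$
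*Let $V_N$ be the maximum of $\mathbf E S_N^2$ over admissible laws, and let $v=v(c,d)=\sup_N V_N/N$.*

In words, the gain that the DM can foresee from a trade never exceeds its cost. The constraints are linear in the probabilities, so $V_N$ is the value of a linear program.

### 2.3 The main results

In all asymptotic statements $c$ and $d$ are fixed, unless we say otherwise.

**Theorem 1.** *For every $c\ge0$ and $d\ge0$,*
$$\lim_{n\to\infty}\frac{R_n}{\sqrt n}=\sqrt{\frac{2v}{\pi}} .$$
*Moreover, $V_N/N=v+O(1/N)$ and $d+1+2c\le v\le 2d+1+2c$.*

**Theorem 2. (Small costs)** *Let $d\ge1$.*

(i) *If $c\le10^{-7}(d+1)^{-3}$, then $v=d+1+2c$.*

(ii) *If $c>1/4$, then $v>d+1+2c$.*

(iii) *For $d=1$, we have $v=2+2c$ if and only if $c\le1/4$.*

For $c>0$, let $\rho$ be the unique root in $(0,1)$ of $\rho^{d+1}=c(1-\rho)$.

**Theorem 3. (Large costs)** *For every $c>0$ and $d\geq0$,*
$$v\ \ge\ \frac{1+\rho}{1-\rho}=1+2c+2(\rho+\rho^2+\dots+\rho^d).$$
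*Equality holds if $\rho^d\ge2/3$, and in particular if $c\ge1.65d$.*

Let $\gamma_K$ be the expected maximum of $K$ independent standard normal variables. Recall that $\gamma_K/\sqrt{2\ln K}\to1$.

**Theorem 4. (Many actions)** *For all $c,d,K$, we have $\liminf_n R^K_n/\sqrt n\ge\gamma_K\sqrt v$. If $c>0$ and $\rho^d\ge3/4$, in particular if $c>0$ and $c\ge2.61d$, then for all $n$ and $K$,*
$$R_n^K\le\sqrt{2vn\ln K}+C\ln K ,$$
*where $C$ depends only on $c$ and $d$.*

### 2.4 A cost can make delay more expensive

**Example 1.** Let $d=1$. At $c=1/4$ the delay raises $v$ from $3/2$ to $5/2$, by the same amount as at $c=0$. At $c=4/3$ we have $\rho=2/3$, and the delay raises $v$ from $11/3$ to $5$. As $c\to\infty$ we have $\rho\to1$, and the increase tends to $2$.

## 3 Reduction to a quadratic game

### 3.1 Lower bounds from martingales

**Lemma 1.** *Let $(y_t)_{t\ge1}$ take values $\pm1$. Let $(W_t)_{t\ge0}$ be bounded and adapted, and suppose that $M_t=S_t+W_t$ is a martingale with*
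$$\big|\mathbf E[W_{t-1}\mid\mathcal F_{t-h}]\big|\le c\qquad(t\ge1). \tag{1}$$
*If $n^{-1}\sum_{t\le n}(M_t-M_{t-1})^2\to\lambda$ in probability, then*
$$\liminf_n R_n/\sqrt n\ge\sqrt{2\lambda/\pi},\qquad \liminf_n R_n^K/\sqrt n\ge\gamma_K\sqrt\lambda .$$

**Proof.** For any strategy, the martingale property and summation by parts give
$$\mathbf E\sum_{t\le n}a_ty_t=\mathbf E\Big[\sum_{t\le n}(a_t-a_{t-1})W_{t-1}+a_0W_0-a_nW_n\Big]\le c\,\mathbf E\sum_{t\le n}|a_t-a_{t-1}|+O(1).$$
The inequality uses (1) and the $\mathcal F_{t-h}$-measurability of $a_t-a_{t-1}$. Hence $R_n\ge\mathbf E|S_n|-O(1)$.

The increments of $M$ are bounded, so the martingale central limit theorem [7, Theorem 3.2] shows that $S_n/\sqrt n$ converges in law to $N(0,\lambda)$. Its second moment is bounded, so $\mathbf E|S_n|/\sqrt n\to\sqrt{2\lambda/\pi}$.

For $K$ actions, use independent copies of the process in the $K$ coordinates. The same computation in each coordinate gives $R^K_n\ge\mathbf E\max_iS^i_n-O(1)$. ■

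### 3.2 The quadratic game

In the *quadratic game* of length $N$, nature chooses $y\in\{-1,1\}^N$. The DM chooses real numbers $\alpha_t=\alpha_t(y_1,\dots,y_{t-h})$, with $\alpha_0=0$, and pays
$$Q_N(\alpha,y)=S_N^2-2\sum_{t=1}^N\alpha_ty_t+2c\sum_{t=1}^N|\alpha_t-\alpha_{t-1}| .$$

**Lemma 2.** *We have $\min_\alpha\max_yQ_N(\alpha,y)=V_N$. Under an admissible law, $\mathbf EQ_N\ge\mathbf ES_N^2$ for every $\alpha$.*

**Proof.** Put $\delta_t=\alpha_t-\alpha_{t-1}$, which is an arbitrary $\mathcal F_{t-h}$-measurable variable. Under any law,
$$\mathbf EQ_N=\mathbf ES_N^2+2\sum_t\mathbf E\big[c|\delta_t|-\delta_t\,\mathbf E[S_N-S_{t-1}\mid\mathcal F_{t-h}]\big].$$
The infimum over $\alpha$ is $\mathbf ES_N^2$ if the law is admissible, and $-\infty$ otherwise. Independent fair signs are admissible. The first claim is therefore linear programming duality. ■

We usually write $\alpha_t=A_{t-h}$, where $A_t$ is $\mathcal F_t$-measurable and $A_t=0$ for $t\le0$. With $b_t=A_t-A_{t-1}$,
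$$Q_N\le\sum_{t=1}^N\big[1+2y_t(S_{t-1}-A_{t-h})+2c|b_t|\big]. \tag{2}$$

The next lemma turns a strategy in the quadratic game into a strategy with low regret. Its proof is in the Appendix.

**Lemma 3.** *For $N>h$, let $\lambda_N=(V_{N+\lceil c\rceil}+2hd+4cd)/N$. Then $\limsup_nR_n/\sqrt n\le\sqrt{2\lambda_N/\pi}$.*

**Proof of Theorem 1.** Taking $A_t=S_t$ in (2) gives $V_N\le(2d+1+2c)N$. This is the upper bound on $v$.

Fix $N$ and an optimal admissible law. Mixing it equally with its image under $y\mapsto-y$, we may assume that it is symmetric. Concatenate independent copies of this law, and let $W_t$ be the conditional expectation of the sum of the remaining states in the current copy. Lemma 1 applies with $\lambda=V_N/N$. Taking the supremum over $N$ gives
$$\liminf_n R_n/\sqrt n\ge\sqrt{2v/\pi},\qquad\liminf_nR_n^K/\sqrt n\ge\gamma_K\sqrt v. \tag{3}$$

Since $V_N\le vN$, we have $\lambda_N\le v+O(1/N)$. Lemma 3 now gives the limit. Lemma 3 and (3) also give $v\le\lambda_N$, so $V_N/N=v+O(1/N)$.

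The bound $v\ge d+1+2c$ is proved in Proposition 1 for $d\ge1$, and follows from Theorem 3 for $d=0<c$. For $c=d=0$ it is immediate. These arguments use only the parts of the theorem already established. ■

We will use two consequences. Every process as in Lemma 1 has $\lambda\le v$. Also, $V_N\le\lambda N+O(1)$ implies $v\le\lambda$.

## 4 Large transaction costs

Let $c>0$, and put $\omega=\rho/(1-\rho)$ and $\beta=\rho^d$. Then $c=\omega\beta$ and $(1+\rho)/(1-\rho)=1+2\omega$.

Define trades $b_t$ by $b_t=0$ for $t\le0$ and
$$\rho^db_t+(1-\rho)\sum_{k=1}^d\rho^{d-k}b_{t-k}=y_t . \tag{4}$$
Let $A_t=\sum_{s\le t}b_s$. In Example 1 with $c=4/3$, the rule is $b_t=(3y_t-b_{t-1})/2$.

**Lemma 4.** *For every sequence $y_t\in[-1,1]$,*
$$S_{t-1}-A_{t-h}=\omega y_t-cb_t. \tag{5}$$
*If $\beta>1/2$, then $|b_t|\le1/(2\beta-1)$, and $\beta b_t=y_t+e_t$ with $|e_t|\le(1-\beta)/(2\beta-1)$.*

**Proof.** Summing (4) gives $S_t=\rho^dA_t+(1-\rho)\sum_{k=1}^d\rho^{d-k}A_{t-k}$. In $S_{t-1}-\rho S_t$ the intermediate terms cancel, leaving
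$$S_{t-1}-\rho S_t=(1-\rho)A_{t-h}-\rho^{h}b_t .$$
The left side equals $(1-\rho)S_{t-1}-\rho y_t$. Dividing by $1-\rho$ gives (5).

The coefficients of the past trades in (4) are nonnegative and sum to $1-\beta$. The two bounds follow by induction. ■

**Proof of Theorem 3.** Let $y_t$ be the symmetric Markov chain on $\{-1,1\}$ with $y_1$ uniform and $\mathbf E[y_{t+1}\mid\mathcal F_t]=\rho y_t$. Put $W_0=0$ and $W_t=\omega y_t$.

Then $S+W$ is a martingale. For $t\ge2$ its increments are $(y_t-\rho y_{t-1})/(1-\rho)$, with conditional variance $1+2\omega$. Also, $\mathbf E[W_{t-1}\mid\mathcal F_{t-h}]$ equals $cy_{t-h}$ for $t>h$ and $0$ otherwise. Lemma 1 gives $v\ge1+2\omega$. The second expression in the theorem follows from $c=\sum_{k>d}\rho^k$.

Now suppose that $\beta\ge2/3$, and use the strategy (4). By Lemma 4, $|e_t|\le1$. For $y_t=\pm1$ this implies $|b_t|=b_ty_t$. By (5), each summand in (2) equals
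$$1+2\omega-2cb_ty_t+2c|b_t|=1+2\omega .$$
Hence $v\le1+2\omega$.

Finally, let $d\ge1$. The cost $c=\beta/(\beta^{-1/d}-1)$ is increasing in $\beta$, and is at most $d\beta/\ln(1/\beta)$. So $c\ge1.65d$ implies $\beta\ge2/3$, and $c\ge2.61d$ implies $\beta\ge3/4$. For $d=0$ we have $\beta=1$. ■

## 5 Small transaction costs

Throughout this section $d\ge1$.

### 5.1 Blocks and false starts

Nature's basic strategy repeats each state $h$ times. She can add occasional false starts, which lure the DM into a trade that he must then undo.

**Proposition 1.** *For every $c\geq0$, we have $v\ge h+2c$. The inequality is strict if $c>1/4$.*

**Proof.** Let $\theta\ge0$ be small, with $\theta=0$ if $c=0$. Put
$$w=\frac{c+\theta(1+c)}{1-\theta},\qquad D=h+c-2\theta d .$$
The sequence of states consists of segments. Each segment has a sign $\xi$, an independently drawn type, and a *carry* $r$:

* With probability $1-\theta$ it is *plain*. It consists of $h$ copies of $\xi$, and $r=w\xi$.
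* With probability $\theta$ it is *reversed*. It consists of $\xi$ followed by $h$ copies of $-\xi$, and $r=-c\xi$.

The first sign is uniform. After a segment with carry $r$, the next sign has mean $r/D$, which lies in $[-1,1]$ for small $\theta$. The second state of a segment reveals its type.

Let $W_0=0$. For $t\ge1$, let $W_t$ be the conditional expectation of the remaining sum of the current segment plus its carry. Given $\xi$, the whole sum of a segment plus its carry has mean
$$\xi\big[(1-\theta)(h+w)-\theta(d+c)\big]=\xi D.$$
Hence $M=S+W$ is a martingale.

We check (1). For $t\le h$ it holds by symmetry. It remains to bound $Z_s=\mathbf E[W_{s+d}\mid\mathcal F_s]$ for $s\ge1$.

* At the first stage of a segment, $Z_s=\xi[(1-\theta)w-\theta(1+c)]=c\xi$.
* At the second stage of a reversed segment, $Z_s=-c\xi$.
* At any other stage, $r$ is known and $s+d$ is the $k$-th stage of the next segment, for some $1\le k\le d$. Then $Z_s=r\big(1-[k-2\theta(k-1)]/D\big)$.

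In the last case $|Z_s|=c(1-k/(h+c))$ when $\theta=0$. If $c>0$ this is strictly less than $c$, so (1) persists for small $\theta>0$.

After a carry $r$, the squared increments of $M$ over the next segment have expected sum $(1-\theta)(h+w)^2+\theta(d+c)^2-r^2$. The types are independent, so the long-run average per segment is
$$(1-\theta)\big[(h+w)^2-w^2\big]+\theta\big[(d+c)^2-c^2\big]=h^2+2hc+\theta(1+4hc-2c).$$
The mean length of a segment is $h+\theta$. By the law of large numbers, Lemma 1 applies with
$$\lambda=h+2c+\frac{\theta d(4c-1)}{h+\theta}.$$
Take $\theta=0$ for the first claim, and a small $\theta>0$ for the second. ■

### 5.2 One period of delay

**Proposition 2.** *If $d=1$ and $c\le1/4$, then $v\le2+2c$.*

**Proof.** Parse the states from left to right into groups. If $t$ opens a group and $y_{t+1}=y_t$, then $\{t,t+1\}$ is a *pair*. Otherwise $\{t\}$ is a *single*. Set $A_t=S_t+y_t$ if $t$ opens a group, and $A_t=S_t$ otherwise.

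Then $|b_t|$ equals $0$ at the second stage of a pair, $2$ just after a pair, and $3$ just after a single. Up to $O(1)$, the right side of (2) equals
$$\sum_t\big[1+2y_ty_{t+1}-2y_ty_{t+2}\mathbf 1\{t\text{ opens a group}\}+2c|b_t|\big].$$
Charge the third unit of a trade of size $3$ to the single that precedes it. A pair then contributes exactly $4+4c$. A single contributes $-1-2y_ty_{t+2}+6c\le1+6c$, which is at most $2+2c$ when $c\le1/4$. Thus $V_N\le(2+2c)N+O(1)$. ■

### 5.3 Arbitrary delay

The idea is that nature loses a definite amount whenever she breaks a block. The DM can spend this amount on finding the start of her next block.

**Proposition 3.** *If $c\le10^{-7}h^{-3}$, then $v\le h+2c$.*

**Proof.** Fix an admissible law on $\{-1,1\}^N$. We show that $\mathbf ES_N^2\le(h+2c)N+C$, where $C$ denotes constants that depend only on $d$.

Let $M_t=\mathbf E[S_N\mid\mathcal F_t]$, with $M_t=S_N$ for $t>N$. Admissibility gives
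$$|M_t-S_t|\le d+c\le h\quad(t\le N),\qquad\big|\mathbf E[y_{t+h}\mid\mathcal F_t]\big|\le2c\le\tfrac12\quad(t\le N-h). \tag{6}$$

For any adapted $A$, put $\tilde A_t=A_{t-h}+hy_t$. The choice $A_t=\tilde A_t$ is the quadratic version of the rotation strategy of [14]. Expanding squares,
$$\sum_{t=1}^N\big[(S_N-\tilde A_t)^2-(S_N-A_{t-h})^2\big]=h^2N-2hS_N^2+2h\sum_{t=1}^NA_{t-h}y_t .$$
Also $\sum_{t=1}^N(S_N-A_{t-h})^2\le hS_N^2+\sum_{t=1}^N(S_N-A_t)^2$. Therefore
$$S_N^2-2\sum_{t=1}^NA_{t-h}y_t\le hN-\frac1h\sum_{t=1}^N\big[(S_N-\tilde A_t)^2-(S_N-A_t)^2\big].$$
The $t$-th bracket is affine in $S_N$, with $\mathcal F_t$-measurable coefficients. So $S_N$ may be replaced there by $M_t$ when we take expectations. By Lemma 2,
$$\mathbf ES_N^2\le hN-\frac1h\sum_{t=1}^N\mathbf Eg_t+2c\sum_{t=1}^N\mathbf E|b_t|,\qquad g_t=(M_t-\tilde A_t)^2-(M_t-A_t)^2. \tag{7}$$

*The choice of $A$.* Call $t$ a *flip* if $y_t\ne y_{t-1}$. We divide the stages $1,\dots,N$ into *blocks* and *episodes*, starting with a block.

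In a block, $A_t=\tilde A_t$. A block lasts $h$ stages and is followed by a new block, unless a flip occurs after its first stage. At the first such flip, $\sigma$, the block is abandoned and an episode begins.

In an episode, let $\tau$ be the first stage $t\ge\sigma+2h$ at which
$$\kappa_t:=\mathbf E[(M_{t+d}-M_t)^2\mid\mathcal F_t]\le h/4 .$$
The stages $\sigma\le t\le\tau$ are *search* stages, at which $A_t=M_t$. For $\tau<t\le\tau+d$ set $A_t=M_\tau$. The episode then ends and a new block begins. The procedure is cut off at stage $N$.

Let $T$ be the number of search stages and $\nu$ the number of episodes. Put
$$\Gamma=\mathbf E\sum_{t\text{ in an episode}}(M_t-\tilde A_t)^2 .$$

*Step 1: the amount traded.* By induction, the $h$ values of $A$ that precede any block are all equal, say to $\mu$. If the first state of the block is $\xi$, then $A_t=\mu+h\xi$ throughout the block. So each block involves one trade, of size $h$.

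A complete block leaves $A-S$ unchanged, and $|A-S|\le2h$ at the end of an episode by (6). Hence $|A_t-S_t|\le3h$ and $|b_t|\le7h$ always. Every abandoned block is followed by a search stage, so
$$\sum_{t=1}^N|b_t|\le N+h+8hT. \tag{8}$$

*Step 2: each episode yields a gain.* Suppose that a block starts at stage $f$, with $\mu,\xi$ as above, and is abandoned at $\sigma$. Then $\tilde A_\sigma=\mu-h\xi$.

If $f+h\le N$, which holds for all episodes but at most one, then $f+h>\sigma$ is a search stage of the same episode. Moreover, $\tilde A_{f+h}=\mu+h\xi+hy_{f+h}$, so $\xi(\tilde A_{f+h}-\mu)\ge0$. With $z=\xi(M_\sigma-\mu)$ we obtain $\mathbf E[\xi(M_{f+h}-\tilde A_{f+h})\mid\mathcal F_\sigma]\le z$. By Jensen's inequality,
$$(M_\sigma-\tilde A_\sigma)^2+\mathbf E[(M_{f+h}-\tilde A_{f+h})^2\mid\mathcal F_\sigma]\ge(z+h)^2+\min(z,0)^2\ge h^2/2 .$$
Thus
$$\mathbf E\nu\le2\Gamma/h^2+1. \tag{9}$$

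In a block, $g_t=0$. In an episode, the term $(M_t-A_t)^2$ vanishes for $t\le\tau$, and its sum over the remaining stages has conditional mean at most $d\kappa_\tau\le h^2/4$. Consequently,
$$\sum_t\mathbf Eg_t\ge\Gamma-\frac{h^2}4\,\mathbf E\nu\ge\frac\Gamma2-\frac{h^2}4. \tag{10}$$

*Step 3: there are few flips in a long search.* Call a search stage $t$ *late* if $\sigma+2h\le t<\tau$. This event is in $\mathcal F_t$, and it implies $\kappa_t>h/4$. Let $F$ be the number of late flips.

Put $\zeta_t=M_t-M_{t-h}-hy_t$. Let $B_t\in\mathcal F_t$ be the event that $t$ is a search stage with $t\ge\sigma+h$. On $B_t$, for $0\le k\le d$ and $t+k\le N$, stage $t+k$ belongs to the episode and $t+k-h$ is a search stage. Thus $\zeta_{t+k}=M_{t+k}-\tilde A_{t+k}$, and
$$\sum_{t\le N-k}\mathbf E[\mathbf 1_{B_t}\zeta_{t+k}^2]\le\Gamma\qquad(0\le k\le d). \tag{11}$$

Let $t\le N-d$ be a late flip, say with $y_{t-1}=-1$ and $y_t=1$. Put $\bar\zeta_t=\mathbf E[\zeta_{t-1}\mid\mathcal F_{t-h}]$. The definition of $\zeta$ and the martingale property give
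$$\begin{aligned}
M_{t-h}-M_{t-h-1}&=\mathbf E[hy_{t-1}+\zeta_{t-1}\mid\mathcal F_{t-h}]\ge-h+\bar\zeta_t,\\
M_t-M_{t-1}&=M_{t-h}-M_{t-h-1}+2h+\zeta_t-\zeta_{t-1},\\
M_{t+d}-M_{t-1}&\le h+\zeta_{t+d}.
\end{aligned}$$
The opposite flip is symmetric. In both cases,
$$X:=y_t(M_{t+d}-M_t)\le\Xi_t:=|\zeta_{t+d}|+|\zeta_t|+|\zeta_{t-1}|+|\bar\zeta_t| .$$
Now $\mathbf E[X\mid\mathcal F_t]=0$, and $|X|\le3h$ by (6). Therefore
$$h/4<\mathbf E[X^2\mid\mathcal F_t]\le6h\,\mathbf E[X^+\mid\mathcal F_t]\le6h\,\mathbf E[\Xi_t\mid\mathcal F_t],$$
so $\mathbf E[\Xi_t^2\mid\mathcal F_t]\ge1/576$.

If $t$ is late, both $B_t$ and $B_{t-h}$ occur. Apply (11) with $B_t$ to $\zeta_t$ and $\zeta_{t+d}$. Apply it with $B_{t-h}$ to $\zeta_{t-1}$ and, by Jensen's inequality, to $\bar\zeta_t$. Since $\Xi_t^2$ is at most four times the sum of the four squares,
$$\mathbf EF\le576\cdot16\,\Gamma+h=9216\,\Gamma+h. \tag{12}$$

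*Step 4: searches are short.* Let $\Lambda$ be the number of late stages. If $t\le N-h$ is late, then by (6) we have $y_{t+h}\ne y_t$ with conditional probability at least $1/4$. In that case the interval $(t,t+h]$ contains a late flip or the stage $\tau$. Each stage lies in at most $h$ such intervals, so
$$\mathbf E\Lambda\le4h\,\mathbf E(F+\nu)+h.$$
Also $T\le\Lambda+(2h+1)\nu$. By (9) and (12), $\mathbf ET\le40000\,h\Gamma+C$.

Substituting this bound, (8) and (10) into (7) gives
$$\mathbf ES_N^2\le(h+2c)N+\Big(640000\,ch^2-\frac1{2h}\Big)\Gamma+C .$$
The coefficient of $\Gamma$ is negative when $c\le10^{-7}h^{-3}$. ■

**Proof of Theorem 2.** Part (i) follows from Propositions 1 and 3. Part (ii) is in Proposition 1. Part (iii) follows from Propositions 1 and 2. ■

## 6 Application: many actions

The trading rule (4) is linear, so it can be applied to each action separately and combined with exponential weights. The difficulty is that a change in one weight moves all the probabilities. The following inequality controls this effect.

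For $p\in\Delta(I)$, regard vectors in $\mathbb R^K$ as random variables under $p$.

**Lemma 5.** *If $\xi\in\{-1,1\}^K$, $y\in[-1,1]^K$ and $e\in[-\frac12,\frac12]^K$, then*
$$\operatorname{Cov}(\xi,y)+\operatorname{Cov}(\xi-y,e)\le1 .$$

**Proof.** The left side is affine in $y$, so we may assume that $y\in\{-1,1\}^K$. With $Y=\xi-y$,
$$\operatorname{Cov}(\xi,y)=\tfrac12(\operatorname{Var}\xi+\operatorname{Var}y-\operatorname{Var}Y)\le1-\tfrac12\operatorname{Var}Y .$$
Let $(Y',e')$ be an independent copy of $(Y,e)$. Since $|e-e'|\le1$ and $|Y-Y'|\in\{0,2,4\}$,
$$\operatorname{Cov}(Y,e)=\tfrac12\mathbf E(Y-Y')(e-e')\le\tfrac12\mathbf E|Y-Y'|\le\tfrac14\mathbf E(Y-Y')^2=\tfrac12\operatorname{Var}Y .$$
Adding the two bounds proves the claim. ■

**Proof of Theorem 4.** The lower bound is in (3).

Suppose that $\beta=\rho^d\ge3/4$, so that $v=1+2\omega$ by Theorem 3. Apply (4) in each coordinate. By Lemma 4, $cb_t=\omega(y_t+e_t)$ with $\|e_t\|_\infty\le1/2$. Moreover, $b_t$ and $S_{t-1}-A_{t-h}$ are bounded in the supremum norm by constants that depend only on $c$ and $d$.

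Let $\Phi(x)=\eta^{-1}\ln\sum_ie^{\eta x_i}$, and play $p_t=\nabla\Phi(A_{t-h})$. Below, moments are taken under $p=\nabla\Phi(S_{t-1})$. The Hessian of $\Phi$ at $S_{t-1}$ is the bilinear form $\eta\operatorname{Cov}$. The third derivative is $\eta^2$ times a third central moment, so it is $O(\eta^2)$ in the supremum norm, uniformly in $K$ and $x$.

Taylor's formula and (5) give
$$\Phi(S_t)-\Phi(S_{t-1})-\langle p_t,y_t\rangle=\eta\big[(\tfrac12+\omega)\operatorname{Var}y_t-c\operatorname{Cov}(y_t,b_t)\big]+O(\eta^2).$$
Let $\xi\in\{-1,1\}^K$ be a vector of signs of $b_t-\langle p,b_t\rangle\mathbf 1$. The trade $b_t$ is carried out at stage $t+h$, and it costs
$$c\|p_{t+h}-p_{t+h-1}\|_1=\eta c\operatorname{Cov}(\xi,b_t)+O(\eta^2).$$
By Lemma 5, the sum of these two expressions is
$$\eta\Big[\tfrac12\operatorname{Var}y_t+\omega\big(\operatorname{Cov}(\xi,y_t)+\operatorname{Cov}(\xi-y_t,e_t)\big)\Big]+O(\eta^2)\le\frac{\eta v}2+O(\eta^2).$$

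No trade occurs in the first $h$ stages, and $\Phi(S_n)\ge\max_iS_n^i$. Summing over $t$ bounds the regret by $\eta^{-1}\ln K+\eta vn/2+O(\eta^2n)$. Take $\eta=\sqrt{2\ln K/(vn)}$. ■

## 7 Appendix

**Proof of Lemma 3.** Write $L=\lceil c\rceil$ and $\lambda=\lambda_N$. The implied constants may depend on $N$, $c$ and $d$.

*Two reductions.* It suffices to handle states $y_t=\pm1$. Indeed, round general states independently to signs with the same means, and play the expectation of the action prescribed for the rounded sequence. The expected gain is unchanged, because $a_t$ does not depend on the rounding of $y_t$. The other two terms of the regret can only decrease, by Jensen's inequality.

Next, $R_n$ is nondecreasing in $n$, since nature can append the state $0$. We may therefore assume that $N$ divides $n$.

*A terminal inequality.* Let $\alpha$ be optimal in the quadratic game of length $N+L$. By convexity we may replace it by $(\alpha(y)-\alpha(-y))/2$, so that $\alpha_t=0$ for $t\le h$. We claim that for every $y\in\{-1,1\}^N$,
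$$Q_N(\alpha,y)+2c|S_N-\alpha_N|\le V_{N+L}. \tag{13}$$
This is clear for $c=0$. Otherwise, continue $y$ by $L$ independent signs, each with mean $(c/L)\operatorname{sign}(S_N-\alpha_N)$, and let $Y$ be their sum. With $\delta_t=\alpha_t-\alpha_{t-1}$,
$$Q_{N+L}=Q_N+2Y(S_N-\alpha_N)+Y^2+2\sum_{t=N+1}^{N+L}\big[c|\delta_t|-\delta_t(y_t+\dots+y_{N+L})\big].$$
Each bracket has nonnegative expectation, because $\delta_t$ is independent of $y_t,\dots,y_{N+L}$ and their sum has mean at most $c$ in absolute value. Taking expectations gives (13).

*Restarting every $N$ stages.* For each multiple $m$ of $N$, define
$$x_t=\begin{cases}S_{m-d},&m<t\le m+h,\\ S_m+\alpha_{t-m}(y_{m+1},\dots,y_{t-h}),&m+h<t\le m+N.\end{cases}$$
Then $x_t$ depends only on $y_1,\dots,y_{t-h}$, and $x_t-S_m=O(1)$ for $m<t\le m+N+1$.

Using $S_{m-d}$ instead of $S_m$ in the first $h$ stages changes the linear term of $Q_N$ by at most $2hd$. It adds at most $d$ to the movement at each end of the run. So (13) gives
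$$(S_{m+N}-S_m)^2-2\sum_{t=m+1}^{m+N}(x_t-S_m)y_t+2c\sum_{t=m+1}^{m+N}|x_{t+1}-x_t|\le\lambda N. \tag{14}$$

*The strategy.* Let $\Psi(u,x)=\mathbf E|x+\sqrt{\lambda u}\,G|$, where $G$ is standard normal. Then
$$\Psi\ge|x|,\qquad|\Psi_x|\le1,\qquad\Psi_{xx}=\frac{2e^{-x^2/(2\lambda u)}}{\sqrt{2\pi\lambda u}}\ge0,\qquad\Psi_u=\frac\lambda2\Psi_{xx}.$$
It follows that $\Psi_{xxx}$, $\Psi_{xu}$ and $\Psi_{uu}$ are $O(1/u)$ for $u\ge1$, uniformly in $x$.

Put $u_m=n-m+N$, and play $a_t=\Psi_x(u_m,x_t)$ for $m<t\le m+N$. For $0\le m<n$, let $H=\Psi_{xx}(u_m,S_m)$. Taylor's formula gives
$$a_t=\Psi_x(u_m,S_m)+H(x_t-S_m)+O(1/u_m)\qquad(m<t\le m+N+1).$$
Expanding $\Psi$ in the same way, we find that
$$\Psi(u_{m+N},S_{m+N})-\Psi(u_m,S_m)-\sum_{t=m+1}^{m+N}a_ty_t+c\sum_{t=m+1}^{m+N}|a_{t+1}-a_t|$$
equals $H/2$ times the difference between the left and right sides of (14), plus $O(1/u_m)$. It is therefore at most $O(1/u_m)$.

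Sum over $m=0,N,\dots,n-N$. Since $a_1=0$ and $\Psi(u_n,S_n)\ge|S_n|$, the regret is at most
$$\Psi(n+N,0)+O(\ln n)=\sqrt{2\lambda n/\pi}+O(\ln n).$$
This proves the lemma. ■
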